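# Optimal Rate Learning of Values from First Price Winning Bids

Claude

*Autonomous unpublished manuscript*

## Abstract

The logs of a first-price auction often contain only the identity of the winner and the price. Learning the bidders' value distributions from such logs is difficult, because losing bids are censored and winning bids are shaded. The available finite-sample guarantees are polynomial, but they require regularity assumptions and do not identify the optimal rate.

We determine this rate up to absolute constants, for arbitrary independent values in $[0,1]$, any number of bidders and any Bayes–Nash equilibrium. Learning a bidder's value distribution to accuracy $\epsilon$ with confidence $1-\delta$ takes $\Theta(\kappa^{-1}\epsilon^{-3}\log(1/(\epsilon\delta)))$ auctions, where $\kappa$ measures how far the bids of interest lie above the lowest prices. The estimator has no tuning parameter.

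For $k$ bidders with densities bounded above and below, the same estimator is minimax optimal on the whole support. The rate changes at $k=3$ in Kolmogorov distance and at $k=6$ in Wasserstein distance. In this setting, for fixed $k$, learning a revenue-optimal auction takes $\tilde\Theta(\epsilon^{-3})$ logged auctions, whereas $\tilde O(\epsilon^{-2})$ samples of the values would suffice.

## 1. Introduction

We study how to learn what bidders are willing to pay from the outcomes of past first-price auctions. Most of the theory of learning in auctions starts from samples of the bidders' values (Cole and Roughgarden, 2014), which a first-price market does not produce. Each bidder shades her bid by an amount that depends on the competition she faces. In a Dutch auction, or when only results are published, the losing bids are not recorded either. Inference nevertheless remains possible at equilibrium, since each bid is a best response to the distribution of the others. The question is how many auctions it takes.

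**Model.** There are $k\ge2$ bidders. Bidder $j$ has a value $V_j\in[0,1]$ with cumulative distribution function (CDF) $F_j$, and submits a bid $B_j\in[0,1]$ with CDF $G_j$. The pairs $(V_j,B_j)$ are independent. A highest bidder wins and pays her bid, and ties are resolved by any, possibly random, rule that depends on the bids only.

We assume that play is a *Bayes–Nash equilibrium*: almost surely, $B_j$ maximizes the expected utility of bidder $j$ given $V_j$. The value distributions may be different, with atoms or gaps, and the strategies may be mixed.

The learner observes $n$ independent copies $(I_t,Y_t)$ of the pair $(I,Y)$, where $I$ is the winner and $Y=\max_jB_j$ is the price. The price has CDF $G=\prod_jG_j$, and the highest bid faced by bidder $j$ has CDF $H_j=\prod_{l\ne j}G_l$. We write
$$u_j(v,b)=(v-b)H_j(b),\qquad \beta_j(v)=\max\Big\{\operatorname*{argmax}_{b\in[0,v]}u_j(v,b)\Big\},\qquad \underline b=\inf\{b:G(b)>0\}.$$

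We fix a bidder $i$ and aim to estimate $F_i$. An estimate $\hat F$ is called *$\epsilon$-accurate at $v$* if
$$\hat F(v-\epsilon)-\epsilon\le F_i(v)\le \hat F(v+\epsilon)+\epsilon .$$
This is the pointwise form of the Lévy distance. Bids that are too low are never observed, so accuracy can only be required on part of the support. We define the *visibility* of a bid $b$ as
$$\kappa(b)=\max_{p\in[0,b]}(b-p)G(p).$$
This function is continuous and nondecreasing, and it is positive exactly when $b>\underline b$. If a fraction $\gamma$ of the prices are at most $p$, then every bid $b\ge p+\Delta$ has visibility at least $\gamma\Delta$.

**Related Works.** Guerre, Perrigne and Vuong (2000) obtain optimal rates for smooth value densities when bidders are symmetric and all bids are observed. Luo and Wan (2018) and Pinkse and Schurter (2019) replace smoothing by shape constraints. They obtain cube-root asymptotics for a fixed smooth model, from data that include losing bids. Athey and Haile (2002) show that the winner and the price identify the asymmetric model.

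The closest work is that of Cherapanamjeri, Daskalakis, Ilyas and Zampetakis (2022), who give finite-sample guarantees for our observation model. On an effective support $[p,1]$ with $G(p)\ge\gamma$, they learn bid distributions at the parametric rate. Under regularity assumptions, they learn value distributions from a number of auctions that is polynomial in $k$, $1/\gamma$ and $1/\epsilon$. They also show that learning bid distributions on the full support takes a number of auctions exponential in $k$. The optimal rate for values is not determined there. Their value estimator inserts uniform estimates of the bid distributions into the best-response problem, and a uniform error of $n^{-1/2}$ only locates a quadratic maximum to within $n^{-1/4}$.

Achddou, Cappé and Garivier (2021) avoid this loss for a single bidder who observes the highest competing bid and has a locally quadratic utility. They localize her empirical best response by controlling the increments of the empirical CDF on small intervals. We use this technique, in a setting where the competing bid is censored and the utility may be flat. We also use the fact that the winning bid reveals the outcome of every higher bid, which Han, Zhou and Weissman (2020) exploit in online bidding.

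From value samples, a revenue-optimal auction can be learned with $\tilde\Theta(k\epsilon^{-2})$ observations (Guo, Huang and Zhang, 2019). Chawla, Hartline and Nekipelov (2014) and Hartline and Taggart (2019) learn from equilibrium bids in mechanisms designed to facilitate inference. Fu and Lin (2020) study first-price auctions with value samples and leave learning from bid samples as an open direction.

**Contributions.** In Section 2 we show that equilibrium alone forces the price distribution to be regular, and that best responses maximize a criterion computable from the logs. We also give a lower bound. In Section 3 we maximize the empirical version of this criterion and match the lower bound up to an absolute constant, with no regularity assumption and no dependence on $k$. In Section 4 we turn to bounded densities. We obtain the exact minimax orders on the full support, and the optimal rate for learning an auction up to a factor $(\log n)^{1/3}$. Proofs are given in the appendix.

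## 2. Properties of First-Price Equilibria

The first lemma reduces the estimation of $F_i$ to that of a best response and of a bid distribution. Facts of this kind are classical (Lebrun, 1999; Jin and Lu, 2022).

**Lemma 1.** *No bid distribution has an atom above $\underline b$. If $b=\beta_i(v)>\underline b$, the events $\{V_i\le v\}$ and $\{B_i\le b\}$ coincide almost surely. In particular, $F_i(v)=G_i(\beta_i(v))$.*

An error on $\beta_i(v)$ is harmless only if $G_i$ is not too steep. Although the values are arbitrary, competition limits this steepness: a bidder just below a steep increase would gain by bidding slightly more.

**Lemma 2.** *For $\underline b<x<y$,*
$$\frac1{G(x)}-\frac1{G(y)}\le\frac{2(y-x)}{\kappa(x)}.$$

It is tempting to estimate $\beta_i(v)$ by maximizing an estimate of $u_i(v,\cdot)$. However, $H_i$ is poorly estimated at low bids, and the errors there can attract the maximizer. We instead ask what a bidder with value $v$ would have gained by raising each of the logged bids of bidder $i$ to at least $x$:
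$$\Phi_v(x)=\mathbb E\big[(v-x)\mathbb 1\{I\ne i,\,Y\le x\}-(x-Y)_+\mathbb 1\{I=i\}\big].\tag{1}$$
The first term accounts for the additional wins and the second for the additional payments. Both are functions of the observations.

**Lemma 3.** *If $\beta_i(v)>\underline b$, then $\beta_i(v)$ maximizes $\Phi_v$ on $[0,v]$.*

The hardest instances involve a strong bidder who rarely loses. Her bids may then lie in a narrow range whatever her values are, and only her rare defeats carry information about these values. This leads to the following lower bound.

**Theorem 4.** *Let $k\ge2$, $\gamma\le1/8$, $\Delta\le1/16$, $\epsilon\le1/32$, $\delta\le1/4$ and $p=2\Delta$. Suppose that in every equilibrium with $G(p)\ge\gamma$, with probability at least $1-\delta$, an estimator is $\epsilon$-accurate at all $v\in[0,1]$ such that $\beta_i(v)\ge p+\Delta$. Then*
$$n\ge \frac{c}{\gamma\Delta\,\epsilon^3}\log\frac1{\epsilon\delta}$$
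*for an absolute constant $c>0$. This holds even if all the bids are observed.*

Letting $\Delta$ tend to zero shows that a lower bound on $G(p)$ alone gives no uniform guarantee for all the types that bid above $p$.

## 3. Arbitrary Value Distributions

Let $\hat G$ be the empirical CDF of the prices. Let $\hat\Phi_v$ be obtained by replacing the expectation in (1) by the average over the $n$ auctions.

**Algorithm 1.** *Compute*
$$\hat\beta_i(v)=\max\Big\{\operatorname*{argmax}_{x\in[0,v]}\hat\Phi_v(x)\Big\},\qquad \hat G_i(x)=\exp\Big(-\sum_{t:\,I_t=i,\ Y_t>x}\frac1{n\hat G(Y_t)}\Big).$$
*Return $\hat F_i(v)=\hat G_i(\hat\beta_i(v))$ for $v\in[0,1)$, with $\hat F_i=0$ on $(-\infty,0)$ and $\hat F_i=1$ on $[1,\infty)$.*

Here $\hat G_i$ is the Nelson–Aalen estimator in reversed time (Aalen, 1978). The output is a CDF, by Lemma 10 in Appendix A. Since $\hat\Phi_v(x)$ is affine in $v$, computing $\hat\beta_i$ amounts to finding the upper envelope of one line per observed price, which takes time $O(n\log n)$. In this respect it resembles the classical estimator of a monotone hazard rate (Marshall and Proschan, 1965).

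The analysis uses the following local form of the Dvoretzky–Kiefer–Wolfowitz inequality. It follows from standard martingale properties of empirical CDFs (Shorack and Wellner, 1986).

**Lemma 5.** *Let $\hat K$ be the empirical CDF of $n$ independent variables in $\mathbb R\cup\{+\infty\}$ with CDF $K$. For $\eta\in(0,1]$ and $q\in(0,1/2]$, with probability at least $1-4e^{-nq\eta^2/12}$,*
$$|\hat K(z)-K(z)|\le\eta\,(K(z)+q)\qquad\text{for all }z.$$

Our main result is an exponential inequality that holds in every equilibrium.

**Theorem 6.** *There are absolute constants $c,C>0$ such that, for all $v\in(0,1]$ and $\theta\in(0,1/2]$,*
$$e^{-\theta}\hat F_i\big((1-\theta)v\big)\le F_i(v)\le e^{\theta}\hat F_i\big((1+\theta)v\big)$$
*with probability at least $1-C\exp\big(-c\,n\,\theta^3\kappa(\beta_i(v))/v\big)$.*

No curvature is needed, because changing $v$ by a factor $1\pm\theta$ tilts the criterion. For $v$ of order one, an interval of bids with weight $S$ in the criterion receives a tilt of order $\theta S$, against fluctuations of order $\sqrt{S/n}$. The empirical maximizer therefore cannot cross an interval of weight much larger than $1/(n\theta^2)$ in the wrong direction. By Lemma 2, the bid distribution varies over such an interval by a relative amount of order $1/(n\kappa\theta^2)$. This is at most $\theta$ once $n\kappa\theta^3$ is large.

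**Corollary 7.** *Let $\epsilon,\delta\in(0,1/2]$ and $\kappa_0>0$. If*
$$n\ge\frac{C}{\kappa_0\,\epsilon^3}\log\frac1{\epsilon\delta}$$
*for a suitable absolute constant $C$, then with probability at least $1-\delta$, $\hat F_i$ is $\epsilon$-accurate at every $v\in[0,1]$ such that $\kappa(\beta_i(v))\ge\kappa_0$. For $\kappa_0\le1/128$, $\epsilon\le1/32$ and $\delta\le1/4$, no estimator improves on this sample size by more than an absolute constant factor.*

Replacing $\delta$ by $\delta/k$ covers all the bidders simultaneously. With $\kappa_0=\gamma\Delta$, the bound matches Theorem 4 in each of its four parameters, although the algorithm knows none of them.

## 4. Bounded Densities

We now consider guarantees on the whole support. They require an assumption that excludes the instances of Theorem 4.

**Assumption 1.** *Each $F_j$ has a density with values in $[1/L,L]$ on $[0,1]$, where $L\ge2$.*

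The densities need not be continuous. In this section $k$ and $L$ are fixed, constants may depend on both, and $n$ is large enough. Minimax risks are taken over all equilibria whose value distributions satisfy Assumption 1.

**Theorem 8.** *The minimax risks of estimating $F_i$ in Kolmogorov and Wasserstein distance satisfy*
$$\inf_{\hat F}\sup\,\mathbb E\|\hat F-F_i\|_\infty\asymp\begin{cases}(\log n/n)^{1/3}&k\le3,\\ n^{-1/k}&k\ge4,\end{cases}$$
$$\inf_{\hat F}\sup\,\mathbb E\|\hat F-F_i\|_1\asymp\begin{cases}n^{-1/3}&k\le5,\\ n^{-1/3}\log n&k=6,\\ n^{-2/k}&k\ge7.\end{cases}$$
*Algorithm 1 attains all these rates.*

With few bidders, the main difficulty is to undo the shading. With many, it is censoring, since values much smaller than $n^{-1/k}$ are unlikely to win any of the $n$ auctions.

Such low values play no role in a revenue-optimal auction, so the exponent for revenue does not depend on $k$. Let $\mathrm{OPT}(F)$ denote the optimal expected revenue for $F=(F_1,\dots,F_k)$. Consider learners that use the logs to choose a dominant-strategy truthful, individually rational auction $\hat M$.

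**Theorem 9.** *There are constants $c,C>0$ such that*
$$c\,n^{-1/3}\le\inf_{\hat M}\sup\,\mathbb E\big[\mathrm{OPT}(F)-\mathrm{Rev}(\hat M,F)\big]\le C\Big(\frac{\log n}{n}\Big)^{1/3}.$$
*The lower bound holds even for identical bidders with a nondecreasing density, and hence a monotone hazard rate.*

Learning from equilibrium outcomes in place of values thus costs a factor $1/\epsilon$ in sample size, up to logarithms. We do not close the logarithmic gap in Theorem 9, and we do not optimize the dependence on $k$ of the constants in this section.

# Supplementary Material

**Outline.** Appendix A proves Lemmas 1–3, and Appendix B proves Theorem 4. Appendix C collects the concentration inequalities. Appendix D treats arbitrary distributions, and Appendix E treats bounded densities.

**Notation.**

- $U_j(v)=\max_{b\in[0,v]}u_j(v,b)$. This function is continuous.
- $X_j(b)$ is the probability that bidder $j$ wins with the bid $b$, so that $H_j(b^-)\le X_j(b)\le H_j(b)$.
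- Since a tie can be won by an arbitrarily small raise, $U_j(v)$ is the supremum of the utilities available to type $v$. We call $(v,b)$ an *optimal pair* if $(v-b)X_j(b)=U_j(v)$. At equilibrium, $(V_j,B_j)$ is almost surely an optimal pair.
- The positive constants $c,C$ may change from line to line. They are absolute, except in Appendix E where they may depend on $k$ and $L$.

## Appendix A. Properties of first-price equilibria

### A.1. General properties

**Lemma 10.** *The functions $\beta_i$ and $\hat\beta_i$ are nondecreasing and right-continuous.*

*Proof.* Both are the largest maximizer on $[0,v]$ of an upper semicontinuous function $\Psi_v(x)=vA(x)-P(x)$, where $A$ is nondecreasing and $A,P$ are right-continuous. Let $b$ be this maximizer.

If $v'>v$ and $x\le b$, then $\Psi_{v'}(b)-\Psi_{v'}(x)\ge\Psi_v(b)-\Psi_v(x)\ge0$. Hence the largest maximizer for $v'$ is at least $b$.

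If $v_m\downarrow v$, the corresponding maximizers decrease to some $b'\in[b,v]$. Passing to the limit in their optimality shows that $b'$ maximizes $\Psi_v$, so $b'=b$. ∎

Suppose that $v\ge b>\underline b$ and $u_j(v,b)=U_j(v)$. For $p\le b$ we have $(v-b)H_j(b)\ge(b-p)H_j(p)$. Multiplying by $G_j(b)\ge G_j(p)$ and maximizing over $p$ gives
$$(v-b)\,G(b)\ge\kappa(b)>0.\tag{2}$$
Since lowering the bid is not profitable, we also have
$$H_j(x)<H_j(b)\qquad\text{for all }x<b.\tag{3}$$

These facts apply to every optimal pair with $b>\underline b$. Indeed, $X_j(b)>0$ forces $v\ge b$, and then $U_j(v)=(v-b)X_j(b)\le u_j(v,b)\le U_j(v)$. As $v>b$ by (2), such a pair also satisfies $X_j(b)=H_j(b)$.

### A.2. Proof of Lemma 1

Suppose that $G_j$ has an atom at $b>\underline b$. Then $X_j(b)=H_j(b)$, so when bidder $j$ bids $b$ she wins almost surely whenever nobody bids more. If another bidder $l$ had an atom at $b$, both would win on the event $\{B_j=B_l=Y=b\}$, which has positive probability. So $j$ is the only bidder with an atom at $b$.

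For $l\ne j$, the function $H_l$ jumps at $b$. By (2), the margins $v-x$ of her optimal pairs $(v,x)$ with $x$ near $b$ are bounded away from zero. Hence $u_l(v,b)>u_l(v,x)$ when $x<b$ is close enough to $b$, and there is $s>0$ such that no rival of $j$ bids in $(b-s,b)$. Then $H_j$ is constant on $(b-s,b]$, which contradicts (3).

Now let $b=\beta_i(v)>\underline b$, and let $(w,x)$ be an optimal pair of bidder $i$.

- If $w\le v$ and $x>b$, then $x\le w$ and $u_i(w,x)\ge u_i(w,b)$. It follows that $u_i(v,x)\ge u_i(v,b)$, contradicting the maximality of $b$.
- If $w>v$ and $x<b$, then (3) gives $(w-x)X_i(x)\le u_i(v,x)+(w-v)H_i(x)<u_i(w,b)$, contradicting optimality.

Since $\mathbb P(B_i=b)=0$, the two events coincide almost surely. ∎

### A.3. Proof of Lemma 2

Let $b>\underline b$ belong to the support of $B_j$. Choose optimal pairs converging to some $(v,b)$. By Lemma 1, $H_j$ is continuous at $b$, so $v\ge b$ and $u_j(v,b)=U_j(v)$.

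For $x\in(b,v)$ we then have $H_j(x)/H_j(b)\le(v-b)/(v-x)$. Writing $D^+$ for the upper right Dini derivative and using (2),
$$D^+\log H_j(b)\le\frac1{v-b}\le\frac{G(b)}{\kappa(b)}.$$
By (3), $b$ also belongs to the support of some $B_l$ with $l\ne j$, and the same bound holds for $H_l$.

The increments of $\log G$ are at most those of $\log H_j+\log H_l$. Therefore
$$D^+(-1/G)(b)\le2/\kappa(b).$$
This also holds if $b>\underline b$ belongs to none of the supports, since $G$ is then locally constant. On $[x,y]$, the continuous function $-1/G$ thus has upper right derivative at most $2/\kappa(x)$ everywhere, which proves the claim. ∎

### A.4. Proof of Lemma 3

Let $b=\beta_i(v)$. For $x<\underline b$ we have $\Phi_v(x)=0\le\Phi_v(\underline b)$, so it suffices to consider $x\in[\underline b,v]$.

There are almost surely no ties above $\underline b$. Hence the event that all rival bids are at most $B_i\vee x$ is almost surely the disjoint union of $\{I=i\}$ and $\{I\ne i,\ Y\le x\}$. This gives
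$$\Phi_v(x)=\mathbb E\,u_i(v,B_i\vee x)-\mathbb E\big[(v-B_i)\mathbb 1\{I=i\}\big].$$
We show that $u_i(v,B_i\vee x)\le u_i(v,B_i\vee b)$ almost surely.

- If $B_i\le b$, the right-hand side is $U_i(v)$.
- If $B_i\ge b\vee x$, the two sides are equal.
- If $b<B_i<x$, then $V_i>v$ by Lemma 1, and $u_i(V_i,B_i)\ge u_i(V_i,x)$. Consequently,
$$u_i(v,B_i)-u_i(v,x)\ge(V_i-v)\big(H_i(x)-H_i(B_i)\big)\ge0.\qquad∎$$

## Appendix B. Lower Bound

We prove Theorem 4, taking $i=1$. Bidders $3,\dots,k$ have value and bid zero.

**A family of equilibria.** Set $y=4\Delta\le1/4$ and $\bar b=(1-\gamma)y$, so that $p=y/2$. Define
$$G_1(b)=\frac{4\gamma b}{y}\quad\text{on }[0,p],\qquad G_1(b)=\frac{\gamma y}{y-b}\quad\text{on }[p,\bar b].$$
This is a continuous CDF, and $\xi_2(b):=b+G_1(b)/G_1'(b)=\min(2b,y)$.

Given a nondecreasing function $\nu:[0,1]\to[1/2,1]$, define on $[0,\bar b]$
$$\xi_1(b)=\nu(G_1(b)),\qquad r(b)=\frac1{\xi_1(b)-b}\in[1,4],\qquad G_2(b)=\exp\Big(-\int_b^{\bar b}r\Big).$$
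The CDF $G_2$ has an atom at zero of mass at least $\exp(-\int_0^{1/4}\frac{dt}{1/2-t})=1/2$.

For $j=1,2$, draw $B_j\sim G_j$ independently and set $V_j=\xi_j(B_j)$. Almost everywhere on $(0,\bar b)$,
$$\partial_bu_j(v,b)=H_j'(b)\,\big(v-\xi_j(b)\big).$$
Since $\xi_j$ is nondecreasing, each $b\in(0,\bar b]$ is optimal for type $\xi_j(b)$. Almost surely, only bidders with value zero bid zero. We have thus constructed an equilibrium in which $V_1$ has quantile function $\nu$, and $G(p)\ge2\gamma\cdot\frac12=\gamma$.

Moreover, on the part of $[0,\bar b]$ where $G_1(b)\ge1/2$,
$$b\ge(1-2\gamma)y\ge p+\Delta,\qquad G_1'(b)=\frac{G_1(b)^2}{\gamma y}\ge\frac1{16\gamma\Delta}.\tag{4}$$

**Separation.** Let $M=\lfloor1/(16\epsilon)\rfloor\ge2$. For $1\le m\le M$, set $q_m=\frac12+8\epsilon(m-1)$ and $w_m=(1+q_m)/2$. Instance $m$ uses $\nu_m(q)=(1+q)/2$, except on $[q_m,q_m+8\epsilon)$, where $\nu_m=w_m$.

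In all these instances, (4) shows that $\beta_1(v)\ge p+\Delta$ for every $v\ge3/4$.

- In instance $m$, we have $F_1(w_m)=q_m+8\epsilon$, so accuracy requires $\hat F(w_m+\epsilon)\ge q_m+7\epsilon$.
- In every other instance, $F_1(w_m+2\epsilon)=q_m+4\epsilon$, so accuracy requires $\hat F(w_m+\epsilon)\le q_m+5\epsilon$.

The events $E_m$ that the output meets the requirement of instance $m$ are therefore disjoint.

**Information.** Only the law of $B_2$ varies among the bid distributions. For two instances with rates $r$ and $\tilde r$, the Kullback–Leibler divergence for one auction is
$$\int_0^{\bar b}G_2\Big(r\log\frac r{\tilde r}-r+\tilde r\Big)\le\int_0^{\bar b}\frac{(r-\tilde r)^2}{\tilde r}\le C\gamma\Delta\epsilon^3.$$
Indeed, $|r-\tilde r|\le16\cdot4\epsilon$, and by (4) the rates differ on a set of length at most $16\epsilon\cdot16\gamma\Delta$.

Since $\mathbb P_1(E_1)\ge1-\delta$, some $m\ne1$ satisfies $\mathbb P_1(E_m)\le\delta/(M-1)$, whereas $\mathbb P_m(E_m)\ge1-\delta$. The data processing inequality yields
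$$Cn\gamma\Delta\epsilon^3\ge(1-\delta)\log\frac{M-1}\delta-\log2\ge\frac14\log\frac{M-1}\delta\ge c\log\frac1{\epsilon\delta},$$
where we used $(M-1)/\delta\ge\max\{4,1/(48\epsilon\delta)\}$. ∎

## Appendix C. Preliminary Results

### C.1. Proof of Lemma 5

By the quantile transform, we may assume that the variables are uniform on $[0,1]$. The Chernoff bound for a relative deviation $\eta$ of $\hat K(q)$, on either side, is $e^{-nq\eta^2/3}$.

The process $\hat K(z)/z$ is a martingale as $z$ decreases. Doob's inequality, applied to its exponentials, extends the Chernoff bound to
$$\mathbb P\big(\exists z\ge q:\ |\hat K(z)-z|>\eta z\big)\le2e^{-nq\eta^2/3}.$$

The process $(\hat K(z)-z)/(1-z)$ is a martingale as $z$ increases. The same argument, with the relative deviation $\eta(1-q)\ge\eta/2$ at $z=q$, gives
$$\mathbb P\big(\exists z\le q:\ |\hat K(z)-z|>\eta q\big)\le2e^{-nq\eta^2/12}.$$
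A union bound concludes. ∎

### C.2. Concentration of the bid distribution estimate

**Lemma 11.** *For $x>\underline b$ and $\theta\in(0,1]$,*
$$\mathbb P\Big(\sup_{y\ge x}\big|\log\hat G_i(y)-\log G_i(y)\big|>\theta\Big)\le Ce^{-cnG(x)\theta^2}.$$

*Proof.* We use Bernstein's inequality for martingales (Shorack and Wellner, 1986; van de Geer, 1995). If a square-integrable martingale $Z$ starts at zero, has jumps bounded by $a$ and has predictable variation at most $\sigma^2$, then
$$\mathbb P(\sup|Z|\ge\theta)\le2\exp\Big(-\frac{\theta^2}{2(\sigma^2+a\theta)}\Big).$$

Reveal the auctions by lowering a price $y$ from $1$ to $x$. The bid distributions are continuous on this range. At level $y$, there are $n\hat G(y)$ auctions still running, and each is won by bidder $i$ with hazard $d\log G_i(y)$. The process counting her wins thus has compensator $\int_y^1n\hat G\,d\log G_i$.

Let $Z$ be the integral of the predictable function $1/(n\max(\hat G,G/2))$ against the compensated process. Its jumps are at most $2/(nG(x))$, and its predictable variation is at most
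$$\frac2n\int_x^1\frac{d\log G_i}{G}\le\frac2n\int_x^1\frac{dG}{G^2}\le\frac2{nG(x)}.$$

Lemma 5, with $\eta=1/4$ and $q=G(x)/2$, shows that $\hat G\ge G/2$ on $[x,1]$ except with probability $4e^{-cnG(x)}$. On this event, $Z=\log G_i-\log\hat G_i$, up to the choice of one-sided limits at the jumps. Bernstein's inequality gives the result. ∎

## Appendix D. Arbitrary Value Distributions

### D.1. Localization of the empirical best response

For an interval $J$, let $Q(J)=\mathbb P(I\ne i,\ Y\in J)$, and let $\hat Q$ be its empirical version. The integrand in (1) equals $(v-Y)\mathbb 1\{I\ne i,Y\le x\}-(x-Y)_+$. Hence, for every $w$,
$$\Phi_w(x)=\int_{[0,x]}(w-t)\,Q(dt)-\int_0^xG(t)\,dt,\tag{5}$$
and the same identity holds for the empirical quantities.

Fix $v$ such that $b=\beta_i(v)>\underline b$. For $x\in[0,v]$, let $J_x=(b\wedge x,\,b\vee x]$, and define the weight
$$S(x)=vQ(J_x)+\int_{J_x}G(t)\,dt.$$

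**Lemma 12.** *Let $\theta,q\in(0,1/2]$. With probability at least $1-12e^{-cnq\theta^2}$, the following holds for all $x\in[0,v]$ such that $S(x)\ge vq$:*

- *if $x<b$, then $\hat\beta_i((1+\theta)v)\ne x$;*
- *if $x>b$, then $\hat\beta_i((1-\theta)v)\ne x$.*

*Proof.* Set $w=(1+\theta)v$ if $x<b$, and $w=(1-\theta)v$ if $x>b$. In the second case we may assume that $x\le w$, since $\hat\beta_i(w)\le w$. In both cases, $b$ and $x$ belong to $[0,w]$. It suffices to show that $\hat\Phi_w(b)>\hat\Phi_w(x)$. Write
$$J=J_x,\qquad T=\int_JG(t)\,dt,\qquad R=\int_J(v-t)\,Q(dt)\in[0,vQ(J)].$$

*The population gap.* If $x<b$, Lemma 3 and (5) give $R\ge T$. Thus
$$\Phi_w(b)-\Phi_w(x)=R-T+\theta vQ(J)\ge\theta vQ(J)\ge\theta T.$$
If $x>b$, they give $R\le T$, and
$$\Phi_w(b)-\Phi_w(x)=T-R+\theta vQ(J).$$
This is at least $\theta vQ(J)$, and also at least $T-(1-\theta)R\ge\theta T$. In both cases,
$$\Phi_w(b)-\Phi_w(x)\ge\theta S(x)/2.\tag{6}$$

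*The fluctuations.* Let $\eta=\theta/15$. Apply Lemma 5 to the following three variables:

- the price $Y$;
- the variable equal to $Y-b$ on $\{I\ne i,\ Y>b\}$ and to $+\infty$ otherwise;
- the variable equal to $b-Y$ on $\{I\ne i,\ Y\le b\}$ and to $+\infty$ otherwise.

The conclusion of that lemma passes to left limits. With the stated probability, we therefore have, for all $y$,
$$|\hat G(y)-G(y)|\le\eta(G(y)+q),\qquad|(\hat Q-Q)(J_y)|\le\eta(Q(J_y)+q).$$

Each set $J\cap[0,y]$ is an interval $J_{y'}\subset J$ or the difference of two such intervals. Since $w\le3v/2$, Fubini's theorem gives
$$\Big|\int_J(w-t)\,(\hat Q-Q)(dt)\Big|=\Big|\int_0^w(\hat Q-Q)(J\cap[0,y])\,dy\Big|\le3\eta v\,(Q(J)+q).$$
We also have $|\int_J(\hat G-G)|\le\eta(T+vq)$.

By (5), the empirical gap differs from the population gap by at most
$$3\eta S(x)+4\eta vq\le7\eta S(x)<\theta S(x)/2.$$
Together with (6), this proves the lemma. ∎

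### D.2. Proof of Theorem 6

Let $b=\beta_i(v)$, $\kappa=\kappa(b)$ and $g=G(b)$. We may assume that $\kappa>0$. Note that $\kappa\le vg$, and set
$$s=\frac{\theta\kappa}{16g},\qquad q=\frac{\theta\kappa}{32v}\le\frac12.$$

If $p$ attains the maximum defining $\kappa(b)$, then $(b-s-p)G(p)\ge\kappa-sg\ge\kappa/2$. Hence $\kappa(b-s)\ge\kappa/2$, and in particular $b-s>\underline b$. Lemma 2 gives
$$\Big|\frac g{G(b\pm s)}-1\Big|\le\frac{4sg}\kappa=\frac\theta4.$$
It follows that $G(b-s)\ge g/2$. Since the increments of $\log G_i$ are at most those of $\log G$, it also follows that
$$|\log G_i(b\pm s)-\log G_i(b)|\le\theta/2.\tag{7}$$

Every $x\in[0,v]$ with $|x-b|\ge s$ has weight $S(x)\ge sG(b-s)\ge vq$. By Lemma 12, except with probability $Ce^{-cn\theta^3\kappa/v}$,
$$\hat\beta_i((1-\theta)v)\le b+s,\qquad\hat\beta_i((1+\theta)v)\ge b-s.$$

By Lemma 11, we have $|\log\hat G_i(b\pm s)-\log G_i(b\pm s)|\le\theta/2$, except with probability $Ce^{-cng\theta^2}\le Ce^{-cn\theta^3\kappa/v}$. On these two events, (7) yields
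$$\hat F_i((1-\theta)v)\le\hat G_i(b+s)\le e^\theta G_i(b),\qquad\hat F_i((1+\theta)v)\ge\hat G_i(b-s)\ge e^{-\theta}G_i(b).$$
Finally, $G_i(b)=F_i(v)$ by Lemma 1. ∎

### D.3. Proof of Corollary 7

By Lemma 10, the set $\{v\in[0,1]:\kappa(\beta_i(v))\ge\kappa_0\}$ is empty or an interval $[v_0,1]$ with $v_0>0$. In the latter case, take a grid of this interval that contains its endpoints, has mesh at most $\epsilon/2$ and has $O(1/\epsilon)$ points.

Apply Theorem 6 with $\theta=\epsilon/2$ at each grid point. The total failure probability is at most $(C/\epsilon)e^{-cn\kappa_0\epsilon^3}\le\delta$. If $v$ lies between consecutive grid points $v'\le v''$, then
$$\hat F_i(v-\epsilon)-\epsilon\le e^{-\theta}\hat F_i((1-\theta)v')\le F_i(v)\le e^\theta\hat F_i((1+\theta)v'')\le\hat F_i(v+\epsilon)+\epsilon.$$

Optimality follows from Theorem 4 with $\gamma=1/8$ and $\Delta=8\kappa_0$. ∎

## Appendix E. Bounded Densities

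### E.1. Visibility under Assumption 1

**Lemma 13.** *Under Assumption 1, $\kappa(\beta_i(v))\ge cv^{k+1}$ for all $v\in(0,1]$.*

*Proof.* If $\underline b>0$, then with positive probability all values are below $\underline b$ and the winner pays more than her value. This is impossible at equilibrium, so $\underline b=0$.

Every positive bid then wins with positive probability, which forces $B_j\le V_j$. Hence $G_j(b)\ge b/L$ on $[0,1]$, and considering the bid $w/2$ gives
$$U_j(w)\ge\frac w2\Big(\frac w{2L}\Big)^{k-1}\ge w\Big(\frac w{4L}\Big)^{k-1}.\tag{8}$$

Fix $b>0$ and suppose that $G_j(b)\ge16Lb$. An optimal pair $(w,x)$ with $w\ge4b$ and $x\le b$ satisfies $wX_j(x)\ge(w-b)H_j(b)$, so $X_j(x)\ge\frac34H_j(b)$. Therefore
$$\mathbb P(I=j,\ Y\le b)\ge\tfrac34H_j(b)\big(G_j(b)-4Lb\big)\ge\tfrac9{16}G(b).$$
As $G(b)>0$, at most one bidder can satisfy $G_j(b)\ge16Lb$.

Such a bidder has $H_j(b)\le(16Lb)^{k-1}$. She also has an optimal pair $(w,x)$ with $x\le b$ and $w\ge G_j(b)/(2L)$, because smaller values have probability at most $G_j(b)/2$. Comparing $U_j(w)\le wH_j(b)$ with (8) gives $w\le64L^2b$.

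We conclude that $G_j(b)\le128L^3b$ for all $j$ and all $b>0$, and for $b=0$ by right-continuity. It follows that $U_i(v)\le v(128L^3\beta_i(v))^{k-1}$, and (8) gives $\beta_i(v)\ge v/(512L^4)$. It remains to observe that $\kappa(b)\ge\frac b2G(\frac b2)\ge\frac b2(\frac b{2L})^k$. ∎

### E.2. Upper bounds in Theorem 8

Let $w\in(0,1)$ and $\theta\in(0,1/2]$. Apply Theorem 6 at $v=w/(1+\theta)$, and also at $v=w/(1-\theta)$ if this is at most $1$. Otherwise, use $\hat F_i(w)\le1\le F_i(w)+2L\theta w$. Since $F_i$ is $L$-Lipschitz and vanishes at zero, Lemma 13 yields
$$\mathbb P\big(|\hat F_i(w)-F_i(w)|>6L\theta w\big)\le Ce^{-cnw^k\theta^3}.$$

For $t\in(0,1]$, use this bound at $w'=\max(w,t/(6L))$ with $\theta=t/(12Lw')$. It bounds the error at $w'$ by $t/2$. If $w'>w$, monotonicity then places both $\hat F_i(w)$ and $F_i(w)$ in $[0,t]$. Thus, for all $w\in[0,1]$,
$$\mathbb P\big(|\hat F_i(w)-F_i(w)|>t\big)\le C\exp\big(-cnt^3\max(w,t)^{k-3}\big).\tag{9}$$

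*Wasserstein distance.* Integrating (9) over $t$ gives
$$\mathbb E|\hat F_i(w)-F_i(w)|\le Cn^{-1/3}\max(w,n^{-1/k})^{1-k/3}.$$
Integrating over $w$ gives the three stated rates.

*Kolmogorov distance.* Apply (9) at the points $w=jt$ for $1\le j\le1/t$. By monotonicity of $\hat F_i$ and the Lipschitz property of $F_i$,
$$\mathbb P\big(\|\hat F_i-F_i\|_\infty>(L+1)t\big)\le C\sum_{1\le j\le1/t}\exp(-cnt^kj^{k-3}).$$
For $k\le3$, the right-hand side is at most $(C/t)e^{-cnt^3}$. For $k\ge4$ and $nt^k\ge1$, it is at most $Ce^{-cnt^k}$. Integrating these tails gives the stated rates. ∎

### E.3. Lower bounds in Theorem 8

Call $\nu$ *admissible* if it is a Lipschitz increasing bijection of $[0,1]$ with $\nu'\in[1/2,2]$ almost everywhere. It is then the quantile function of a distribution satisfying Assumption 1. Define
$$\sigma(q)=(k-1)\int_0^1\nu(qs)s^{k-2}\,ds,\qquad\text{so that}\qquad\nu=\sigma+\frac{q\sigma'}{k-1}.$$
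It is an equilibrium for every bidder with value $\nu(q)$ to bid $\sigma(q)$, because
$$\partial_q\big[(v-\sigma(q))q^{k-1}\big]=(k-1)q^{k-2}(v-\nu(q)).$$
Let $P_\nu$ be the resulting law of $(I,Y)$. The winner is uniform and independent of the price, whose density at $\sigma(q)$ is $kq^{k-1}/\sigma'(q)$. The identities above give $\sigma'\in[1/4,2]$ and $|\sigma''(q)|\le C/q$.

Fix a smooth even function $\chi$ supported in $[-1,1]$, such that $\chi(0)>0>\chi''(0)$, and such that $\chi$ and its first three derivatives are bounded by $1/12$. For $0<h\le z/2$ and $z+h\le1$, define
$$d(q)=\frac{h^2}z\chi\Big(\frac{q-z}h\Big),\qquad\psi(q)=d(q)+\frac{q\,d'(q)}{k-1}.$$
We call $\psi$ the *bump* with center $z$ and half-width $h$. Adding $\psi$ to $\nu$ adds $d$ to $\sigma$.

**Lemma 14.** *We have $|\psi'|\le1/4$, $|\psi''|\le1/(4h)$, $\|\psi\|_1\ge ch^2$ and $\|\psi\|_\infty\ge ch$. If $\nu$ and $\nu\pm\psi$ are admissible, then*
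$$\mathrm{KL}(P_{\nu\pm\psi},P_\nu)\le Cz^{k-3}h^3.$$

*Proof.* The derivative bounds follow from $q\le3z/2$ on the support and from
$$\psi'=\frac{kd'+qd''}{k-1},\qquad\psi''=\frac{(k+1)d''+qd'''}{k-1}.$$

Integrating $(q^{k-1}d)'=(k-1)q^{k-2}\psi$ up to $z$ gives $\|\psi\|_1\ge zd(z)/(k-1)=ch^2$. The support has length at most $2h$, which gives the bound on $\|\psi\|_\infty$.

The two price densities agree outside $\sigma([z-h,z+h])$, a set of probability at most $Cz^{k-1}h$. Inside this set, suppose that $\sigma(q)=(\sigma\pm d)(\tilde q)$. Then $|q-\tilde q|\le4\|d\|_\infty\le h^2/z$, and the likelihood ratio is
$$\Big(\frac{\tilde q}q\Big)^{k-1}\frac{\sigma'(q)}{\sigma'(\tilde q)\pm d'(\tilde q)}=1+O(h/z).$$
Bounding the Kullback–Leibler divergence by the chi-square divergence concludes. ∎

We now apply the two-point, Assouad and Fano methods (Tsybakov, 2009, Chapter 2).

*Wasserstein distance.* For each dyadic $r\in[n^{-1/k},1/2]$, cut $[r,2r]$ into $\lceil A(nr^k)^{1/3}\rceil$ equal intervals, and place a bump $\psi_j$ on each. All the functions $\nu_\omega=\mathrm{id}+\sum_j\omega_j\psi_j$ with $\omega_j\in\{0,1\}$ are admissible.

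If the constant $A$ is large enough, Lemma 14 shows that changing one coordinate of $\omega$ changes the law of the $n$ observations by a divergence of at most $1/2$. The total variation distance is then at most $1/2$.

The $L^1$ distance between CDFs equals that between quantile functions, and the bumps have disjoint supports. Assouad's lemma therefore bounds the risk from below by
$$c\sum_j\|\psi_j\|_1\ge c\sum_rr^2(nr^k)^{-1/3}=c\,n^{-1/3}\sum_rr^{2-k/3}.$$
This has the stated order in each of the three regimes.

*Kolmogorov distance.* For admissible functions, the uniform distances between CDFs and between quantile functions are within a factor $2$ of each other.

Comparing $\mathrm{id}$ with $\mathrm{id}+\psi_j$, for one bump in the lowest dyadic block, gives the two-point bound $cn^{-1/k}$.

Next, place $M\asymp1/h$ disjoint bumps of half-width $h=a(\log n/n)^{1/3}$ in $[1/2,1]$. The functions $\mathrm{id}+\psi_j$ are $ch$-separated. Their $n$-sample divergences from the uniform instance are at most $Ca^3\log n$, which is at most $\frac1{10}\log M$ for a small enough constant $a$. Fano's inequality gives the bound $ch$. ∎

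### E.4. Proof of Theorem 9

**Upper bound.** We use strong revenue monotonicity (Devanur, Huang and Psomas, 2016; see Guo, Huang and Zhang, 2019, Lemma 2). If $\tilde F_j\ge F_j$ pointwise for all $j$, then Myerson's optimal auction for $\tilde F$ earns at least $\mathrm{OPT}(\tilde F)$ under $F$. In particular, $\mathrm{OPT}(F)\ge\mathrm{OPT}(\tilde F)$.

Let $v_0=1/(8L)$ and $\epsilon_n=C(\log n/n)^{1/3}$. By (9) and a union bound over a grid and over the bidders, with probability at least $1-1/n$ we have $|\hat F_j-F_j|\le\epsilon_n$ on $[v_0,1]$ for all $j$.

The learner returns Myerson's auction $\hat M$ for the CDFs
$$\tilde F_j(w)=\min\{1,\hat F_j(w\vee v_0)+\epsilon_n\},\qquad w\ge0.$$
Set $\tau=2L\epsilon_n$. On the event above,
$$F_j(w)\le\tilde F_j(w)\le F_j\big((w\vee v_0)+\tau\big)=:F_j^\circ(w),$$
where $F_j^\circ$ is the CDF of $(V_j-\tau)\mathbb 1\{V_j>v_0+\tau\}$. Hence $\mathrm{Rev}(\hat M,F)\ge\mathrm{OPT}(\tilde F)\ge\mathrm{OPT}(F^\circ)$.

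Myerson's auction for $F$ discards every bidder whose value is below her smallest monopoly price. This price is at least the monopoly revenue, and thus at least $\frac12(1-F_j(\frac12))\ge1/(4L)$, which exceeds $v_0+\tau$ for large $n$.

Under $F^\circ$, run this auction on the reports increased by $\tau$, and refund $\tau$ to the winner. The resulting auction is truthful and individually rational, and it earns at least $\mathrm{OPT}(F)-\tau$. The expected loss of $\hat M$ is therefore at most $\tau+1/n$.

**Lower bound.** Let $h=an^{-1/3}$ for a small constant $a$. Define $\nu$ by $\nu(0)=0$ and by the continuous derivative that equals $2$ on $[0,\frac13-3h]$, equals $\frac12$ on $[\frac13+3h,1]$, and is affine in between. Then $\nu$ is admissible.

Let $\psi$ be the bump with center $z=\frac13+h$ and half-width $h$, and set $\nu^\pm=\nu\pm\psi$. On the support of $\psi$, we have $\nu'\in[\frac34,\frac54]$ and $\nu''=-1/(4h)$. By Lemma 14, both $\nu^\pm$ are admissible and concave, so the corresponding densities are nondecreasing. For small $a$, Lemma 14 and Pinsker's inequality show that the two laws of the $n$ observations are within total variation distance $1/2$.

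The virtual value at quantile $q$ is $\nu^\pm(q)-(1-q)(\nu^\pm)'(q)$. We have
$$\nu(z)=\tfrac23+O(h),\qquad\nu'(z)=1,\qquad\psi(z)=O(h^2),\qquad\psi'(z)=\frac{\chi''(0)}{k-1}<0.$$
For large $n$, the virtual value at quantile $z$ is thus at least $2c_0$ under $\nu^+$ and at most $-2c_0$ under $\nu^-$, for a constant $c_0>0$.

As functions of the value, both virtual values $\phi^\pm$ are $O(1/h)$-Lipschitz, and $\nu^+(z)-\nu^-(z)=O(h^2)$. Hence there is an interval of values $J$, of length $ch$, on which $\phi^+\ge c_0$ and $\phi^-\le-c_0$. Both virtual values are negative on $[0,1/4]$.

The two distributions are regular. By Myerson (1981), a truthful, individually rational auction with allocation rule $(\pi_j)$ therefore loses at least
$$\mathbb E\Big[\max\{0,\phi(V_1),\dots,\phi(V_k)\}-\sum_j\phi(V_j)\pi_j(V)\Big]$$
relative to the optimum. The integrand is nonnegative. On $J\times[0,1/4]^{k-1}$, it is at least $c_0(1-\pi_1)$ under $\nu^+$ and at least $c_0\pi_1$ under $\nu^-$.

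All the value densities are at least $1/2$, so the losses of any auction in the two instances sum to at least $ch$. Since the laws of the observations are within total variation distance $1/2$, every learner has expected loss at least $ch/4$ in one of the two instances. This is of order $n^{-1/3}$. ∎
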